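# How Much Can Selective Response Help? Tight Bounds for GenAI with Concave Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) learns from the same human forums whose users it draws away. Taitler and Ben-Porat showed that GenAI can raise both its revenue and user welfare by declining some queries, and gave instances in which welfare grows by a factor approaching 2. We determine how large these gains can be in their model when accuracy is concave in the amount of data. Over long horizons, the largest welfare gain is a factor of exactly $\max\{2,\Psi(\beta)\}$, where $\beta$ is the users' sensitivity to utility and $\Psi(\beta)\sim\beta/\ln\beta$ is explicit. In this limit, the factor 2 is optimal if and only if $\beta\le\beta^\star\approx3.48$. For $\beta\ge140$, the formula is also the supremum over all horizons. In contrast, no strategy multiplies GenAI's market share by more than $\rho\approx1.466$. For revenue of elasticity at most $\alpha\ge1$, the largest revenue gain lies between $\rho^\alpha/4$ and $\rho^\alpha$. Finally, for undiscounted revenue $p^\alpha$ with $\alpha\ge15$, the largest welfare gain that costs GenAI nothing is a factor of exactly $\alpha$. Without concavity, all three gains are unbounded.

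## 1 Introduction

The proverb "Speech is silver, silence is golden" ranks the two metals but gives no exchange rate. A similar gap exists in the theory of GenAI. Taitler and Ben-Porat [1] proposed *selective response*: when a new topic emerges, GenAI declines some queries, the users who asked them turn to a human forum, and their discussions become training data. This can benefit both GenAI and its users. But by how much?

To measure the benefit, [1] defines the revenue and welfare *prices of always responding*, RPAR and WPAR. Each compares the best strategy with the strategy that answers every query. That paper shows that RPAR is large for steep revenue functions and that WPAR can approach 2. It gives no upper bound on either.

There is reason to expect more than a factor of 2. In the instance behind that bound, GenAI is nearly useless, and half of the users choose it by mistake. Data plays no role. Now consider a GenAI that is slightly better than the forum, and users who notice small differences. Almost all of them leave the forum, so data stops arriving and GenAI remains only slightly better. We quantify this second inefficiency and its interaction with the first.

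**Our contribution.** We work in the model of [1], including its Lipschitz assumption. We first show that arbitrary accuracy functions allow arbitrarily large gains (Proposition 3.1). We then focus on *concave* accuracy, which includes the linear curves behind the bounds of [1] and the curve in its running example. Our main result gives the welfare price.

**Theorem 1.1** (Informal statement of Theorem 5.1). *For concave accuracy and long horizons, the worst-case WPAR is exactly $\max\{2,\Psi(\beta)\}$, for an explicit function $\Psi(\beta)\sim\beta/\ln\beta$ that crosses 2 at $\beta^\star\approx3.48$. For $\beta\ge140$, no horizon has a larger price.*

Thus, the bound of [1] cannot be improved for insensitive users and long horizons, and it is arbitrarily far from tight for sensitive users. The two inefficiencies also do not compound: the worst case is their maximum.

The revenue price behaves differently, as it has a bound that does not depend on $\beta$.

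**Theorem 1.2** (Informal statement of Theorem 4.1). *For concave accuracy, selective response multiplies GenAI's share in any round by at most $\rho\approx1.466$, and this is tight. Over revenue functions of elasticity at most $\alpha\ge1$, the worst-case RPAR is $\rho^\alpha$ up to a factor of 4.*

Finally, we bound the Pareto improvements that motivate selective response.

**Theorem 1.3** (Informal statement of Theorem 6.1). *For concave accuracy and undiscounted revenue $p^\alpha$ with $\alpha>1$, a strategy that does not reduce revenue multiplies welfare by at most $\max\{\alpha,15\}$. Every factor below $\alpha$ is attainable.*

For a fixed $\alpha$, then, the largest welfare gains require GenAI to give up revenue.

### 1.1 Related Work

The closest work is [1], from which we take the model, the two prices, cutoff strategies, and the instance giving the factor 2. To our knowledge, its Propositions 3.2 and 3.3 were the best available bounds on these prices. The same authors showed earlier, in a model of strategic retraining, that GenAI can leave all users worse off [2].

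Subsequent work studies the feedback between GenAI and human knowledge in other models. Fono et al. [3] design a collaboration between GenAI and a strategic forum. Peyronnet [4] finds an extraction rate beyond which a web corpus dies out. Baumann et al. [5] and Acemoglu et al. [6] study model collapse and knowledge collapse. These works do not bound RPAR or WPAR.

The idea that good public information slows the production of further information is familiar from social learning [7], as is withholding information to induce exploration [8]. Our analysis follows the price-of-anarchy tradition [9], in particular Roughgarden's reduction of worst cases to a small family of simple instances [10]. Two of our tools are classical: pricing time with a Lagrange multiplier, and Hardy's lemma on monotone weights [11].

## 2 Model

We recall the model of [1]. An instance consists of a horizon $T\ge2$ and a tuple $\langle a,\gamma,r,\beta,w^s\rangle$.

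**GenAI and Forum.** GenAI picks a strategy $\mathbf x\in[0,1]^T$, where $x_t$ is the fraction of its queries that it answers in round $t$. With $D$ units of data its accuracy is $a(D)$, where $a:[0,T]\to[0,1]$ is differentiable and $a'>0$. Forum offers a fixed utility $w^s\in[0,1]$.

**Users and data.** Users make a softmax choice with sensitivity $\beta>0$. Everyone whom GenAI does not answer posts on Forum. With $\sigma(z)=1/(1+e^{-z})$, GenAI's share and data satisfy
$$p_t(\mathbf x)=x_t\,\sigma\big(\beta(x_t\,a(D_t(\mathbf x))-w^s)\big),\qquad D_{t+1}(\mathbf x)=D_t(\mathbf x)+1-p_t(\mathbf x),\qquad D_1(\mathbf x)=0.$$

**Revenue and welfare.** Revenue is $U(\mathbf x)=\sum_t\gamma^tr(p_t(\mathbf x))$, where $\gamma\in(0,1]$ and $r$ is nonnegative, nondecreasing and Lipschitz. Welfare is $W(\mathbf x)=\sum_tw_t(\mathbf x)$, where
$$w_t(\mathbf x)=p_t(\mathbf x)\,a(D_t(\mathbf x))+(1-p_t(\mathbf x))\,w^s.$$
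(The first arXiv version of [1] has an extra factor $x_t$ in the first term. Our results hold for that definition too, since it only lowers welfare and our constructions use $x_t\in\{0,1\}$.)

Writing $\bar{\mathbf x}=(1,\dots,1)$ for always responding, the two prices are
$$\mathrm{RPAR}=\frac{\max_{\mathbf x}U(\mathbf x)}{U(\bar{\mathbf x})},\qquad \mathrm{WPAR}=\frac{\max_{\mathbf x}W(\mathbf x)}{W(\bar{\mathbf x})}.$$

**Assumptions and Useful Notations.** Every instance in this paper satisfies the standing assumption of [1].

**Assumption 2.1.** $a'(D)\le4/\beta$ for all $D$.

An instance is *concave* if $a$ is concave. The function $r$ has *elasticity at most $\alpha$* if $r(1)>0$ and $r(cp)\le c^\alpha r(p)$ whenever $c\ge1$ and $cp\le1$.

Let $v=\beta w^s$. We call $\ell(D)=\beta a(D)-v\in[-v,\beta-v]$ the *level* of GenAI, and write $z_t(\mathbf x)=\ell(D_t(\mathbf x))$. A bar marks quantities under $\bar{\mathbf x}$, and $y^+=\max\{y,0\}$. With $\varphi(z)=z\sigma(z)$, we have
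$$p_t(\mathbf x)\le\sigma(z_t(\mathbf x)),\qquad \beta w_t(\mathbf x)=v+p_t(\mathbf x)z_t(\mathbf x),\qquad \bar p_t=\sigma(\bar z_t),\qquad \beta\bar w_t=v+\varphi(\bar z_t).\tag{1}$$

**Example 2.2.** Let $T=2$, $\beta=4$, $w^s=0$ and $a(D)=D/2$. Always responding serves half of the users in round 1, so $\bar z_2=1$ and $\beta W(\bar{\mathbf x})=\varphi(1)\approx0.731$. The strategy $(0,1)$ reaches level 2 and obtains $\varphi(2)\approx1.762$. The ratio is about $2.41$, which already exceeds 2.

## 3 The Role of Diminishing Returns

We first show that some restriction on accuracy is needed. If accuracy rises only after a long plateau, always responding may never leave the plateau.

**Proposition 3.1.** *Without concavity, the following hold.*

1. *For every fixed $\beta>0$, WPAR is unbounded.*
2. *For every $\alpha>1$ and $M>0$, some instance with $\gamma=1$ and $r(p)=p^\alpha$ has a strategy $\mathbf x$ with $U(\mathbf x)>M\,U(\bar{\mathbf x})$ and $W(\mathbf x)>M\,W(\bar{\mathbf x})$.*

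Under concavity, the trajectory of always responding limits every other trajectory.

**Theorem 3.2.** *In a concave instance, every strategy $\mathbf x$ and round $t$ satisfy*
$$z_t(\mathbf x)\le\bar z_t+e^{\bar z_t}-e^{\bar z_1}.$$

In words, if the odds of choosing GenAI are $y$ under always responding, no strategy raises them above $ye^y$. The reason is that always responding forgoes $e^z$ units of data for each unit it collects at level $z$. By concavity, each forgone unit would have raised the level by no more than the collected unit did. We use the following consequence several times.

**Corollary 3.3.** *In a concave instance, if $\bar z_t\le4$, then $w_t(\mathbf x)\le15\,\bar w_t$ for every $\mathbf x$.*

Complete proofs of all results appear in the appendix.

## 4 The Limits of Selective Response for GenAI's Revenue

Let $y_\star\approx1.1462$ be the positive root of $e^y=y+2$, and let $\rho=\frac{y_\star+2}{y_\star+1}\approx1.4659$.

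**Theorem 4.1.** *In a concave instance, $p_t(\mathbf x)\le\rho\,\bar p_t$ for every $\mathbf x$ and $t$, and no smaller constant has this property. For every $\alpha\ge1$,*
$$\rho^\alpha/4\ \le\ \sup\mathrm{RPAR}\ \le\ \rho^\alpha,$$
*where the supremum is over concave instances in which $r$ has elasticity at most $\alpha$. The lower bound holds already for $\gamma=1$ and $r(p)=p^\alpha$.*

**Proof sketch of Theorem 4.1.** Raising the odds from $y$ to $ye^y$ multiplies the share by $(1+y)/(y+e^{-y})$, whose maximum is $\rho$. For the lower bound, we take a linear accuracy function and end the interaction when always responding reaches odds $y_\star$. The competing strategy answers only in a short final window. ∎

Theorem 4.1 of [1] shows that withholding answers has a lasting positive effect on GenAI's share. Our bound shows that in concave instances this effect never adds more than 47%, however long GenAI stays silent.

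## 5 The Limits of Selective Response for Social Welfare

### 5.1 The Exact Price of Always Responding

For $b,h>0$, define
$$j(b)=b-2+\frac{2\sinh b}{b},\qquad \kappa(h)=h-1+\frac{e^h-e^{\varphi(h)}}{\varphi(h)},\qquad \Psi(h)=\frac{\varphi(h)}{\varphi\big(j^{-1}(\kappa(h))\big)}.$$
Lemma D.1 shows that $\Psi$ is well defined, that $\Psi(\beta)=(1+o(1))\beta/\ln\beta$, and that $\Psi$ crosses 2 at a single point $\beta^\star$. Numerically:

| $\beta$ | $\beta^\star\approx3.48$ | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\Psi(\beta)$ | 2 | 2.09 | 3.07 | 15.6 | 109.8 |

**Theorem 5.1.** *Let $P_T(\beta)$ be the supremum of WPAR over concave instances with horizon $T$ and sensitivity $\beta$.*

1. *For every $\beta>0$,*
$$\lim_{T\to\infty}P_T(\beta)=\max\{2,\Psi(\beta)\}.$$
*Moreover, $(1-8/T)P_T(\beta)\le\max\{2,\Psi(\beta)\}$ for every $T$.*
2. *For every $\beta\ge140$, $\ \sup_TP_T(\beta)=\Psi(\beta)$.*

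Example 2.2 gives $P_2(4)>\Psi(4)$, so Part 2 needs some lower bound on $\beta$.

**Proof sketch of Theorem 5.1.** For $\beta>\beta^\star$, the extremal instance is a *ramp*: $w^s=0$, and accuracy grows slowly and linearly from 0 to 1. After rescaling time, the best strategy earns the top welfare rate $\varphi(\beta)$ except for a delay of $\kappa(\beta)$. Always responding, if it ends at level $b$, earns the rate $\varphi(b)$ except for a delay of $j(b)$. The worst horizon equates the two delays, which gives $\Psi$.

For the upper bound, we write the losses of both strategies as integrals over levels. Each level is weighted by the amount of data needed to pass it. Concavity makes this weight nondecreasing, so it is a mixture of step functions, each of which describes a ramp. We then show that neither a higher starting level nor a positive $w^s$ raises the ratio above $\max\{2,\Psi(\beta)\}$. Replacing rounds by integrals costs at most one round of welfare. For large $\beta$, the slack in these comparisons and the errors of the opposite sign absorb this cost. ∎

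### 5.2 The Dependence on Forum's Utility

The extremal instances, like the one in [1], have a Forum of vanishing utility. Large gains do not require this.

**Proposition 5.2.** *As $\beta\to\infty$, uniformly in $w^s\in[0,1]$, the supremum of WPAR over concave instances with parameters $\beta,w^s$ and any horizon is*
$$\frac{1+o(1)}{w^s+(\ln\beta)/\beta}.$$

For example, if $w^s=0.1$, the worst-case price tends to 10. Always responding then leaves users with roughly Forum's utility, while selective response gives them nearly perfect answers.

## 6 Improving Social Welfare without Harming Revenue

A regulator may prefer interventions that GenAI would accept voluntarily. We therefore ask how much of the welfare price is recoverable subject to $U(\mathbf x)\ge U(\bar{\mathbf x})$. As in the welfare-constrained problem of [1], we take $\gamma=1$. We assume that $r(1)>0$ and
$$p^\alpha\le r(p)/r(1)\le p\qquad\text{for all }p\in[0,1].\tag{2}$$
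This holds for every convex $r$ with $r(0)=0$ and elasticity at most $\alpha$.

**Theorem 6.1.** *Let $\alpha>1$.*

1. *In a concave instance with $\gamma=1$ that satisfies (2), $U(\mathbf x)\ge U(\bar{\mathbf x})$ implies $W(\mathbf x)\le\max\{\alpha,15\}\,W(\bar{\mathbf x})$.*
2. *For every $\varepsilon>0$, some concave instance with $\gamma=1$ and $r(p)=p^\alpha$ has a strategy with $U(\mathbf x)>U(\bar{\mathbf x})$ and $W(\mathbf x)>(\alpha-\varepsilon)W(\bar{\mathbf x})$.*

**Proof sketch of Theorem 6.1.** Each unit of data is a unit of users whom GenAI does not serve. Hence a strategy that preserves revenue collects at most $\alpha$ times the data of $\bar{\mathbf x}$, and by concavity reaches at most $\alpha$ times its final accuracy. It remains to compare the final accuracy of $\bar{\mathbf x}$ with its average welfare. A finer count of the data pays for that gap. ∎

## 7 Discussion and Future Work

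In concave instances, the gains from selective response are controlled by different parameters. Users' worst-case gain grows with their sensitivity $\beta$, because sensitive users abandon Forum early. GenAI's gain is bounded in terms of its revenue elasticity alone. Under the conditions of Theorem 6.1, so is the part of the users' gain that costs GenAI nothing.

Three gaps remain. First, for $\beta<140$ we determine the welfare price only in the long-horizon limit, and we did not optimize the constant 140. Second, our revenue bounds differ by a factor of 4. Third, for $1<\alpha<15$ we only place the best revenue-preserving gain between $\alpha$ and 15. It would also be useful to treat choice rules other than softmax, since the logarithm in $\beta/\ln\beta$ comes from its exponential tail.

## A Definitions and Notations

**The function $\varphi$.** The derivative of $\varphi$ has the sign of $1+z+e^z$. Thus $\varphi$ first decreases and then increases, and it is increasing on $[0,\infty)$. For all real $z$,
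$$\varphi(z)\ge z/2\qquad\text{and}\qquad z^+-1/e\le\varphi(z)\le z^+.\tag{3}$$
The second pair follows from $z^+-\varphi(z)=|z|/(1+e^{|z|})$. By (1) and (3), $\beta\bar w_t\ge v/2$.

**The steps of always responding.** Let $\Delta_t=\bar z_{t+1}-\bar z_t$ and $s_t=\Delta_t/(1-\bar p_t)=(1+e^{\bar z_t})\Delta_t$. These are slopes of consecutive chords of $\ell$. In a concave instance, therefore,
$$4\ge s_1\ge\dots\ge s_T>0.$$
Beyond $\bar D_t$, the slope of $\ell$ is at most $s_i$ for every $i<t$. Hence, for $t\le T+1$, $D\in[0,T]$ and any $m_i\ge0$,
$$D\le\bar D_t+\sum_{i<t}m_i(1-\bar p_i)\quad\Longrightarrow\quad\ell(D)\le\bar z_t+\sum_{i<t}m_i\Delta_i.\tag{4}$$
Since $\sigma'\le1/4$, the map $z\mapsto z+s_t(1-\sigma(z))$ is nondecreasing. It follows that
$$\bar z_{t+1}-z\le\frac{s_t}{1+e^z}\qquad\text{for all }z\ge\bar z_t.\tag{5}$$

**Fluid instances.** Our constructions use a continuous-time limit. Fix $\beta$, $w^s$, $\gamma=1$ and $r(p)=p^\alpha$ with $\alpha\ge1$. A *fluid instance* consists of a duration $\theta>0$ and a nondecreasing 1-Lipschitz curve $\zeta:[0,\infty)\to[-v,\beta-v]$.

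For a *cutoff* $\tau\in[0,\theta]$, let $d$ solve $d'=1-\sigma(\zeta(d))$ with $d(\tau)=\tau$, and define
$$\mathcal W(\tau)=v\theta+\int_\tau^\theta\varphi(\zeta(d(u)))\,du,\qquad \mathcal U(\tau)=\int_\tau^\theta\sigma(\zeta(d(u)))^\alpha\,du.$$
Always responding corresponds to $\tau=0$. Where $\zeta$ has slope 1, time after the cutoff and level are related by $du=(1+e^z)\,dz$.

**Lemma A.1.** *For every fluid instance there are instances $I_T$, one for each large $T$, with the following property. For each $\tau$, the strategy that is silent for $\lfloor\tau T/\theta\rfloor$ rounds and then responds fully satisfies $\frac\theta T\beta W\to\mathcal W(\tau)$ and $\frac\theta TU\to\mathcal U(\tau)$. If $\zeta$ is concave, so is every $I_T$.*

**Proof of Lemma A.1.** Let $\varepsilon=\theta/T\le1$ and
$$\zeta_\varepsilon(d)=\frac{1-\varepsilon}{\varepsilon}\int_d^{d+\varepsilon}\zeta(y)\,dy+\varepsilon\big(\beta(1-e^{-d/\beta})-v\big).$$
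This function takes values in $[-v,\beta-v]$ and has a continuous derivative in $(0,1]$. It is within $(1+\beta)\varepsilon$ of $\zeta$, and it is concave if $\zeta$ is. Thus $\ell(D)=\zeta_\varepsilon(\varepsilon D)$ defines an instance satisfying Assumption 2.1.

The quantity $d_t=\varepsilon D_t$ equals $\tau+O(\varepsilon)$ when the silence ends. Afterwards,
$$d_{t+1}=d_t+\varepsilon\big(1-\sigma(\zeta(d_t))\big)+O(\varepsilon^2).$$
This is Euler's scheme for a Lipschitz differential equation. By the discrete Grönwall inequality, it stays within $O(\varepsilon)$ of the solution. The two scaled objectives are therefore, up to $O(\varepsilon)$, Riemann sums for $\mathcal W(\tau)$ and $\mathcal U(\tau)$. ∎

## B Proofs Omitted from Section 3

**Proof of Proposition 3.1.** Let $w^s>0$, $\pi=\sigma(-v)$, $\theta=2\beta/\pi$, and
$$\zeta(d)=-v+\min\{(d-(1-\pi)\theta)^+,\beta\}.$$
Always responding has $d(u)=(1-\pi)u$ and stays at level $-v$. Hence $\mathcal W(0)\le v\theta$ and $\mathcal U(0)=\theta\pi^\alpha$.

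The cutoff $\tau=\theta-\beta=(1-\pi)\theta+\beta$ reaches level $\beta-v\ge0$. For the remaining time $\pi\theta/2$, its share is at least $1/2$ and its welfare rate is $v+\varphi(\beta-v)\ge\beta/2$. Therefore
$$\frac{\mathcal W(\tau)}{\mathcal W(0)}\ge\frac{\pi}{4w^s},\qquad\frac{\mathcal U(\tau)}{\mathcal U(0)}\ge\frac{\pi^{1-\alpha}}{2^{\alpha+1}}.$$
For Part 1, fix $\beta$ and let $w^s\to0$, so that $\pi\to1/2$. For Part 2, first choose $v$ so that the second ratio exceeds $M$, and then let $\beta\to\infty$ with $w^s=v/\beta$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.2.** We have $D_t(\mathbf x)\le t-1=\bar D_t+\sum_{i<t}\bar p_i$ and $\bar p_i=e^{\bar z_i}(1-\bar p_i)$. By (4),
$$z_t(\mathbf x)\le\bar z_t+\sum_{i<t}e^{\bar z_i}\Delta_i\le\bar z_t+\int_{\bar z_1}^{\bar z_t}e^z\,dz.\qquad∎$$

**Proof of Corollary 3.3.** Write $z=\bar z_t$. Since $e^{\bar z_1}\ge e^{-v}\ge1-v$, Theorem 3.2 and (1) give
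$$\beta w_t(\mathbf x)\le2v+(z+e^z-1)^+.$$
If $z\le0$, this equals $2v\le4\beta\bar w_t$. For $0<z\le4$, the function
$$\frac{z+e^z-1}{\varphi(z)}=1+e^{-z}+\frac{2\sinh z}{z}$$
is convex, tends to 4 at 0, and is below $14.7$ at 4. Hence $\beta w_t(\mathbf x)\le15(v+\varphi(z))=15\beta\bar w_t$. ∎

## C Proofs Omitted from Section 4

**Proof of Theorem 4.1.** *Upper bounds.* Let $y=e^{\bar z_t}$. By (1) and Theorem 3.2,
$$\frac{p_t(\mathbf x)}{\bar p_t}\le\frac{\sigma(\ln y+y)}{\sigma(\ln y)}=\frac{1+y}{y+e^{-y}}.$$
The derivative of the right side has the sign of $(2+y)e^{-y}-1$. Its maximum is therefore attained at $y_\star$, where it equals $\rho$. Monotonicity and the elasticity bound give $r(p_t(\mathbf x))\le\rho^\alpha r(\bar p_t)$. Summing with weights $\gamma^t$ gives $\mathrm{RPAR}\le\rho^\alpha$.

*Lower bounds.* If $\alpha\le3$, then $\rho^\alpha/4<1\le\mathrm{RPAR}$. Assume $\alpha>3$. Let $b=\ln y_\star$, $h=b+y_\star$ and $Q=(1+y_\star)^2\approx4.606$. Then $\sigma(h)=\rho\,\sigma(b)$ and $1+e^h=Q$.

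For large $v$, take $\beta=v+h$, $w^s=v/\beta$, $\zeta(d)=\min\{d-v,h\}$, and
$$\theta=\int_{-v}^b(1+e^z)\,dz=v+h-e^{-v}.$$
Always responding ends at level $b$. Substituting $p=\sigma(z)$,
$$\mathcal U(0)=\int_{-v}^b\sigma(z)^\alpha(1+e^z)\,dz\le\int_0^{\sigma(b)}\frac{p^{\alpha-1}}{(1-p)^2}\,dp\le\frac Q\alpha\,\sigma(b)^\alpha.$$
The cutoff $\theta-3/\alpha$ earns at least $\frac3\alpha\sigma(h-e^{-v}-3/\alpha)^\alpha$. Applying Lemma A.1 and letting $v\to\infty$ yields
$$\sup\mathrm{RPAR}\ge\frac3Q\,\rho^\alpha\left(\frac{\sigma(h-3/\alpha)}{\sigma(h)}\right)^\alpha.$$
The function $u\mapsto\ln\frac{\sigma(h)}{\sigma(h-u)}=\ln\big(1+\frac{e^u-1}{Q}\big)$ is convex and vanishes at 0. On $[0,1]$ it is thus at most $u\ln(1+\frac{e-1}Q)$. Taking $u=3/\alpha$,
$$\sup\mathrm{RPAR}\ge\frac3Q\Big(1+\frac{e-1}Q\Big)^{-3}\rho^\alpha>0.251\,\rho^\alpha.$$
Finally, a share bound $\rho'<\rho$ would give $\sup\mathrm{RPAR}\le(\rho')^\alpha$, which contradicts this for large $\alpha$. ∎

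## D Proofs Omitted from Section 5

For $h>0$ with $\lambda=\varphi(h)$, and for $m\in\mathbb R$, define
$$k_h(z)=\big(\lambda-e^z(z-\lambda)^+\big)^+,\qquad f_m(z)=(1+e^z)(m-\varphi(z))^+=\big(m+(m-z)e^z\big)^+.$$
The function $k_h$ is nonincreasing. Since $e^h(h-\lambda)=\lambda$, it vanishes exactly on $[h,\infty)$. Direct integration gives, for $b>0$,
$$\int_0^\infty k_h=\lambda(h-1)+e^h-e^\lambda=\lambda\,\kappa(h),\qquad\int_0^\infty f_{\varphi(b)}=\varphi(b)(b-2)+e^b-1=\varphi(b)\,j(b).\tag{6}$$
We also write $\theta_h=h+e^h-e^{\varphi(h)}$ and $\bar\theta_b=b+e^b-1$.

### D.1 Properties of Ψ

**Lemma D.1.** *The function $j$ is an increasing bijection of $(0,\infty)$. The function $\kappa$ is increasing, and $\varphi(h)<\kappa(h)<h$. With $b=j^{-1}(\kappa(h))$:*

1. *If $b\le1$, then $\Psi(h)<2$.*
2. *If $b\ge1$, then $\theta_h<\bar\theta_b$ and $\Psi'(h)>0$.*
3. *$\Psi(h)=(1+o(1))\,h/\ln h$ as $h\to\infty$.*

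*In particular, $\Psi$ equals 2 at a unique point $\beta^\star$, and $\max\{2,\Psi\}$ is nondecreasing.*

**Proof of Lemma D.1.** The claim about $j$ follows from the series
$$j(b)=b+\sum_{n=2,4,\dots}\frac{2b^n}{(n+1)!}.$$
Let $\lambda=\varphi(h)$, $\delta=h-\lambda=\lambda e^{-h}$, and $\eta=1-(1-e^{-\delta})/\delta\in(0,\delta/2)$. Then $e^h-e^\lambda=\lambda(1-\eta)$. Hence
$$\kappa(h)=h-\eta\in(\lambda,h),\qquad h<\theta_h<2h-\delta<2\kappa(h).$$
Differentiating the closed forms in (6), and using $(1+e^z)\varphi'(z)=e^z+\varphi(z)$, gives $(\varphi\kappa)'(h)=\varphi'(h)\theta_h$ and $(\varphi j)'(b)=\varphi'(b)\bar\theta_b$. Equivalently,
$$\kappa'(h)=\big(\theta_h-\kappa(h)\big)\frac{\varphi'(h)}{\varphi(h)}>0,\qquad j'(b)=\big(\bar\theta_b-j(b)\big)\frac{\varphi'(b)}{\varphi(b)}.$$

If $b\le1$, the series gives $j(b)\le b+0.36b^2$. Concavity of $\tanh$ on $[0,\infty)$ gives $2\varphi(b)=b+b\tanh(b/2)\ge b+0.46b^2$. Thus $\lambda<\kappa(h)=j(b)<2\varphi(b)$, which proves Part 1.

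The series of $\bar\theta_b-2j(b)$ begins with $(b^3-b^2)/6$, and all later coefficients are positive. For $b\ge1$ we obtain $\bar\theta_b>2j(b)=2\kappa(h)>\theta_h$. Consequently,
$$(\ln\Psi)'(h)=\kappa'(h)\left(\frac1{\theta_h-\kappa(h)}-\frac1{\bar\theta_b-\kappa(h)}\right)>0,$$
which proves Part 2.

Finally, $\kappa(h)\sim h$ and $j(b)\sim e^b/b$. Hence $b\sim\ln h$, and Part 3 follows. ∎

### D.2 Proof of Theorem 5.1

The proof has five steps. Step 1 gives the lower bounds. Steps 2 and 3 reduce the upper bounds to a discretization error, and Steps 4 and 5 control that error.

**Step 1: Lower bounds.** The instance $w^s=1/T$, $a(D)=D/T^3$ of [1] satisfies Assumption 2.1 for any fixed $\beta$ and large $T$. In it, $\bar p_t\to1/2$ and $a/w^s\to0$ uniformly, so $W(\bar{\mathbf x})\to1/2$. Never answering has welfare 1. Thus $\liminf_TP_T(\beta)\ge2$.

Now let $\beta>\beta^\star$, $\lambda=\varphi(\beta)$ and $b=j^{-1}(\kappa(\beta))$. Since $\Psi(\beta)>2$, we have $1<b<\beta$. Take $w^s=0$, $\zeta(d)=\min\{d,\beta\}$ and $\theta=\bar\theta_b$. Always responding ends at level $b$, so by (6),
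$$\mathcal W(0)=\varphi(b)\theta-\int_0^b\big(\varphi(b)-\varphi(z)\big)(1+e^z)\,dz=\varphi(b)\big(\theta-j(b)\big).$$
The cutoff $\lambda$ reaches level $\beta$ at time $\lambda+\int_\lambda^\beta(1+e^z)\,dz=\theta_\beta$, which is below $\theta$ by Lemma D.1. Hence
$$\mathcal W(\lambda)=\lambda\theta-\lambda^2-\int_\lambda^\beta(\lambda-\varphi(z))(1+e^z)\,dz=\lambda\theta-\int_0^\infty k_\beta=\lambda\big(\theta-\kappa(\beta)\big).$$
As $j(b)=\kappa(\beta)$, the ratio is $\Psi(\beta)$. Lemma A.1 gives $\liminf_TP_T(\beta)\ge\Psi(\beta)$.

**Step 2: The cost of acquiring data.** Fix a concave instance and a welfare-maximizing strategy $\mathbf x$. Let $h=z_T(\mathbf x)\le\beta$. If $h\le0$, then $\beta W(\mathbf x)\le vT\le2\beta W(\bar{\mathbf x})$, and we are done. Assume $h>0$ and set
$$\lambda=\varphi(h),\qquad R=\max\{2,\Psi(h)\},\qquad\mu=\lambda/R,\qquad\nu=\mu-v/2,\qquad G(z)=(\nu-\varphi(z))^+.$$
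By Lemma D.1, $R\le\max\{2,\Psi(\beta)\}$.

Along $\mathbf x$ we have $z_t\le h$ and $p_t\le(1-p_t)e^{z_t}$. Therefore
$$\lambda-p_tz_t=(1-p_t)\lambda-p_t(z_t-\lambda)\ge(1-p_t)k_h(z_t)\ge\int_{D_t}^{D_{t+1}}k_h(\ell(D))\,dD.$$
The integrand vanishes for $D\ge D_T(\mathbf x)$, so summing over rounds gives
$$\beta W(\mathbf x)\le(v+\lambda)T-\int_0^Tk_h(\ell(D))\,dD.$$
Since $R\ge2$, we have $(v+\lambda)/R-v\le\nu$. Together with (1), this yields
$$\frac\beta R\big(W(\mathbf x)-R\,W(\bar{\mathbf x})\big)\le\sum_{t=1}^TG(\bar z_t)-\frac1R\int_0^Tk_h(\ell(D))\,dD.\tag{7}$$

**Step 3: Reduction to ramps.** We use the following form of Hardy's lemma.

**Lemma D.2.** *Let $H$ be bounded, measurable and zero above $\ell(T)$. If $\int_c^\infty H\ge0$ for all $c\ge\ell(0)$, then $\int_0^TH(\ell(D))\,dD\ge0$.*

**Proof of Lemma D.2.** The integral equals $\int_{\ell(0)}^{\ell(T)}Hg$, where $g=(\ell^{-1})'$ is positive, bounded and nondecreasing. By Fubini's theorem, it equals $\int_0^\infty\big(\int_{\{g>y\}}H\big)\,dy$. Each set $\{g>y\}$ is empty or an interval ending at $\ell(T)$, so each inner integral is nonnegative. ∎

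Define
$$S(c)=\int_c^\infty\Big(\frac{k_h}R-f_\nu\Big),\qquad S_0(c)=\int_c^\infty\Big(\frac{k_h}R-f_\mu\Big).$$
All the integrands vanish above $h\le\ell(T)$, and $S\ge S_0$.

**Lemma D.3.** *On $[0,\infty)$, the function $S_0$ is nonnegative, nondecreasing up to $\mu$ and nonincreasing afterwards. Moreover, $S(c)\ge0$ for all $c\ge-v$.*

**Proof of Lemma D.3.** Let $b>0$ satisfy $\varphi(b)=\mu$. Since $R\ge\Psi(h)$, we have $j(b)\le\kappa(h)$. By (6), $S_0(0)=\mu(\kappa(h)-j(b))\ge0$.

For $z\le\mu$ we have $f_\mu(z)\ge\mu=k_h(z)/R$. For $z\ge\mu$ we have $z-\mu\ge(z-\lambda)^+/R$, so $f_\mu(z)\le k_h(z)/R$. Since $S_0(h)=0$, the claims about $S_0$ follow. They also give $S(c)\ge0$ for $c\ge0$.

Now let $c\in[-v,0)$. For $z\in[-v,0]$, inequality (3) gives $f_\nu(z)\le(2\mu-v-z)^+$, while $k_h(z)/R=\mu$. Substituting $u=v+z$,
$$S(c)\ge S(0)-\int_0^v(\mu-u)^+\,du.$$
For $z\ge0$ we have $1+e^z\ge2$ and $\varphi(z)\le z$. Thus, with $|\cdot|$ denoting length,
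$$S(0)\ge\int_0^\infty(f_\mu-f_\nu)\ge2\int_\nu^\mu\big|\{z\ge0:\varphi(z)<m\}\big|\,dm\ge2\int_\nu^\mu m^+\,dm=\int_0^v\Big(\mu-\frac u2\Big)^+du.$$
The two displays give $S(c)\ge0$. ∎

**Step 4: The upper bound in Part 1.** Lemmas D.2 and D.3 give
$$\frac1R\int_0^Tk_h(\ell(D))\,dD\ge\int_0^Tf_\nu(\ell(D))\,dD.$$
The interval $[\bar D_t,\bar D_{t+1}]$ has length $1/(1+e^{\bar z_t})$. It therefore contributes at least $\min_{[\bar z_t,\bar z_{t+1}]}G$ to the right side.

On $[-v,\infty)$, the function $G$ is unimodal and, by (3), takes values in $[0,\mu]$. Its total decrease is at most $\mu$, so
$$\sum_t\Big(G(\bar z_t)-\min_{[\bar z_t,\bar z_{t+1}]}G\Big)\le\mu.$$
Now (7) gives $W(\mathbf x)\le R\,W(\bar{\mathbf x})+\lambda/\beta$, where $\lambda/\beta\le h/\beta\le a(T-1)$.

To bound this error, consider staying silent for $n=\lfloor T/2\rfloor$ rounds and then responding fully. By (1) and (3), each remaining round has welfare at least $a(n)/2$. Optimality of $\mathbf x$ and concavity give
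$$W(\mathbf x)\ge\frac{(T-n)\,n}{2(T-1)}\,a(T-1)\ge\frac T8\,a(T-1).$$
Hence $(1-8/T)W(\mathbf x)\le R\,W(\bar{\mathbf x})$. With Step 1, this proves Part 1.

**Step 5: The upper bound in Part 2.** Let $\beta\ge140$. Since $j(7)>161$, we have $\Psi(\beta)\ge\Psi(140)>\varphi(140)/\varphi(7)>20$. Likewise, $\Psi(75)>\varphi(75)/\varphi(7)>2$.

Suppose first that $h\le75$. In a round with $\bar z_t\le4$, Corollary 3.3 bounds $w_t(\mathbf x)/\bar w_t$ by 15. In any other round, this ratio is at most $(v+75)/(v+\varphi(4))<20$. Thus $\mathrm{WPAR}<\Psi(\beta)$.

Now suppose that $h>75$, so that $R=\Psi(h)$. Since $\kappa(h)>74.6>j(6.05)$, we have $\mu>\varphi(6.05)>6$.

Define $\hat f(z)=f_\nu(\bar z_t)$ for $z\in[\bar z_t,\bar z_{t+1})$ and $t\le T$, and $\hat f(z)=0$ for $z\ge\bar z_{T+1}$. Then $\sum_tG(\bar z_t)=\int_0^T\hat f(\ell(D))\,dD$. By (7) and Lemma D.2, applied to $H=k_h/R-\hat f$, it suffices to prove
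$$E(c):=\int_c^\infty(\hat f-f_\nu)\le S(c)\qquad\text{for all }c\ge\bar z_1.\tag{8}$$

Where $f_\nu$ is positive, $f_\nu'(z)=(\nu-1-z)e^z$. By (3), $f_\nu$ vanishes above $\nu+1/e$. Hence it can decrease only on $[\nu-1,\nu+1/e]$. If $\bar z_{T+1}\le\nu-1$, then $\hat f\le f_\nu$, and (8) follows from Lemma D.3.

Otherwise, let $n$ be the first round with $\bar z_{n+1}>\nu-1$. By Fubini's theorem, (5), and $s_t\le s_n$ for $t\ge n$,
$$\int_{\bar z_1}^\infty(\hat f-f_\nu)^+\le\sum_{t\ge n}\int_{\bar z_t}^{\bar z_{t+1}}(-f_\nu'(z))^+(\bar z_{t+1}-z)\,dz\le s_n\int_{\nu-1}^{\nu+1/e}(z-\nu+1)\,dz<s_n\le4.\tag{9}$$
Thus (8) holds whenever $E(c)\le0$ or $S(c)\ge4$. We consider four cases.

*Case 1: $c\ge\mu+1$.* If $f_\nu(\bar z_t)>0$, then $\bar z_t\le\mu+1/e$, and (5) gives $\bar z_{t+1}\le\mu+1/e+4e^{-6}<c$. Hence $\hat f$ vanishes above $c$, and $E(c)\le0$.

*Case 2: $1\le c<\mu+1$.* By Lemma D.3, $S(c)\ge\min\{S_0(1),S_0(\mu+1)\}$. We have $S_0(1)\ge\int_0^1(\mu-z)e^z\,dz\ge5$. Since $\lambda\ge2\mu$, we also have $S_0(\mu+1)\ge\mu(\lambda-\mu-1)\ge30$.

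*Case 3: $c<1$ and $v\ge1/5$.* On $[-v,0]$ we have $f_\nu(z)-\mu\le\mu e^z$, so $S(c)\ge S(c^+)-\mu$. On $[1,\mu-1]$ we have $\mu-\varphi(z)\ge1$, so $f_\mu(z)-f_\nu(z)\ge e^z/10$. Since $S_0(c^+)\ge0$ and $\mu>6$,
$$S(c)\ge\frac{e^{\mu-1}-e}{10}-\mu>4.$$

*Case 4: $c<1$ and $v<1/5$.* Here $\nu-1>4.9$ and $\bar z_1<1$. By (5) at $z=1$, the first level $\bar z_t\ge1$ is below $2.1$. By (5) at $z=4.8$, the inequality $\bar z_{n+1}>4.9$ forces $\bar z_n>4.8$. The intervals $[\bar z_t,\bar z_{t+1}]$ with $t<n$ and $\bar z_t\ge1$ therefore lie in $[1,\nu-1]$ and cover $[2.1,4.8]$. On each of them,
$$\int_{\bar z_t}^{\bar z_{t+1}}(f_\nu-\hat f)=\int_{\bar z_t}^{\bar z_{t+1}}(\nu-1-z)e^z(\bar z_{t+1}-z)\,dz\ge\frac{e^{\bar z_t}\Delta_t}2\int_{\bar z_t}^{\bar z_{t+1}}(\nu-1-z)\,dz.$$
The inequality uses $e^z\ge e^{\bar z_t}$ and Chebyshev's integral inequality for two decreasing functions. Also, $e^{\bar z_t}\Delta_t=s_t\sigma(\bar z_t)\ge0.73s_n$. These intervals thus reduce $E(c)$ by at least
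$$0.365\,s_n\int_{2.1}^{4.8}(4.9-z)\,dz>s_n.$$
By (9), $E(c)\le0$.

This proves (8), and hence $W(\mathbf x)\le\Psi(h)W(\bar{\mathbf x})\le\Psi(\beta)W(\bar{\mathbf x})$. Step 1 supplies the matching lower bound. ∎

### D.3 Proof of Proposition 5.2

Let $L=\ln\beta$. The claimed value is $(1+o(1))\beta/(v+L)$.

For the upper bound, fix a strategy and a round, and note that $\beta w_t(\mathbf x)\le\beta$. If $v\ge L^2$ or $\bar z_t\ge L-3\ln L$, then (3) gives $\beta\bar w_t\ge(1-o(1))(v+L)$, as required.

Otherwise, Theorem 3.2 gives $\beta w_t(\mathbf x)\le L^2+L+\beta/L^3$. Either Corollary 3.3 applies or $\beta\bar w_t\ge1$. Hence
$$\frac{w_t(\mathbf x)}{\bar w_t}\le\max\Big\{15,\ L^2+L+\frac{\beta}{L^3}\Big\}\le\frac{\beta}{2L^2}\le\frac\beta{v+L}$$
for large $\beta$. Summing over rounds proves the upper bound.

For the lower bound, take $\zeta(d)=\min\{d,\beta-v\}$ and $\theta=\beta L$. Always responding needs time $z+e^z-1$ to reach level $z$, so $\mathcal W(0)\le\theta(v+\ln(1+\theta))$. The cutoff $\beta$ has $\mathcal W(\beta)\ge(\theta-\beta)(\beta-1/e)$ by (3). The ratio is at least $(1-o(1))\beta/(v+L)$, and Lemma A.1 completes the proof. ∎

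## E Proofs Omitted from Section 6

**Proof of Theorem 6.1.** *Part 1.* Increasing $\alpha$ preserves (2), so we may assume $\alpha\ge15$. Let $Z=\bar z_{T+1}$. If $Z\le4$, the claim follows from Corollary 3.3. Assume $Z>4$.

By (2), the condition $U(\mathbf x)\ge U(\bar{\mathbf x})$ implies $\sum_tp_t(\mathbf x)\ge\sum_t\bar p_t^{\,\alpha}$. Hence
$$D_{T+1}(\mathbf x)\le\bar D_{T+1}+\sum_t(\bar p_t-\bar p_t^{\,\alpha}).$$
Bernoulli's inequality and $\alpha-1\ge14$ give
$$\frac{\bar p_t-\bar p_t^{\,\alpha}}{1-\bar p_t}\le\min\{e^{\bar z_t},\alpha-1\}\le(\alpha-1)\min\Big\{\frac{e^{\bar z_t}}{14},1\Big\}.$$
The last expression is nondecreasing in $\bar z_t$. By (4), every level that $\mathbf x$ reaches is therefore at most
$$Z+(\alpha-1)\int_{-\infty}^Z\min\Big\{\frac{e^z}{14},1\Big\}\,dz=\alpha Z-(\alpha-1)(\ln14-1)\le\alpha\Big(Z-\frac32\Big).$$
Thus $\beta W(\mathbf x)\le T\big(v+\alpha(Z-\frac32)\big)$. Since $\alpha\ge4$, Part 1 follows from the next lemma.

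**Lemma E.1.** *In a concave instance with $Z=\bar z_{T+1}\ge4$, we have $\beta W(\bar{\mathbf x})\ge T\big(\frac v4+Z-\frac32\big)$.*

*Part 2.* Fix $c\in(1,\alpha)$ and let $b\to\infty$. Take $w^s=0$, $\beta=cb$, $\zeta(d)=\min\{d,\beta\}$ and $\theta=b+e^b-1$. Always responding ends at level $b$. Hence $\mathcal W(0)\le\theta b$ and
$$\mathcal U(0)=\theta-\int_0^b\big(1-\sigma(z)^\alpha\big)(1+e^z)\,dz=\theta-(\alpha+o(1))\,b,$$
since the integrand tends to $\alpha$. The cutoff $\beta$ satisfies
$$\mathcal U(\beta)=(\theta-\beta)\sigma(\beta)^\alpha\ge\theta-cb-\alpha\theta e^{-cb}=\theta-cb-o(1),$$
$$\mathcal W(\beta)=(\theta-\beta)\varphi(\beta)=(1-o(1))\,c\,\theta b.$$
For large $b$, it strictly increases revenue and multiplies welfare by at least $c-o(1)$. Taking $c$ close to $\alpha$ and applying Lemma A.1 completes the proof. ∎

**Proof of Lemma E.1.** Let $m=Z-\frac32-\frac v2$. By (1), we must show that the average of $\varphi(\bar z_t)$ is at least $m-v/4$. If $m<0$, then $v>5$ and $m-v/4<-1$, so this follows from (3).

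Assume $m\ge0$. We prove the stronger claim $\sum_t(m-\varphi(\bar z_t))\le0$. The function
$$F(z)=(1+e^z)(m-\varphi(z))=m+(m-z)e^z$$
changes sign once, from positive to negative. If $F(\bar z_1)\le0$, every summand is nonpositive. Otherwise, let $n\le T$ be the last round with $F(\bar z_n)>0$. Since the $s_t$ are nonincreasing,
$$s_n\sum_t\big(m-\varphi(\bar z_t)\big)\le\sum_ts_t\big(m-\varphi(\bar z_t)\big)=\sum_tF(\bar z_t)\Delta_t.$$
We have $-F'(z)=(z-m+1)e^z$, and $F>0$ on $[-v,\bar z_1]$. Using (5),
$$\begin{aligned}
\sum_tF(\bar z_t)\Delta_t&=\int_{\bar z_1}^ZF-\sum_t\int_{\bar z_t}^{\bar z_{t+1}}F'(z)(\bar z_{t+1}-z)\,dz\\
&\le\int_{-v}^ZF+4\int_{m-1}^Z(z-m+1)\,dz\\
&\le m(Z+v)-\frac{1+v}2\,e^Z+\frac{(5+v)^2}2\\
&=\frac12\big(2Z^2-3Z+25-e^Z\big)+\frac v2\big(Z+7-e^Z\big).
\end{aligned}$$
Both expressions in parentheses are negative for $Z\ge4$, which proves the claim. ∎
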